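\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbt}{\boldsymbol{\beta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{Certified Estimation of Nested Logit Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a nested logit model is a nonconvex problem when the nest
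dissimilarities are unknown. Pham and Mai showed that a branch-and-bound
search over these parameters gives valid likelihood bounds at all times,
stops at any prescribed additive tolerance, and takes polynomial time for a
fixed number of nests. They bound the likelihood by a lifted conic relaxation
and assume a rate for its error. We give a simpler proof of these guarantees.
By H\"older's inequality, raising the dissimilarities by a factor of at most
$1+\delta$ lowers the average log-likelihood by at most $2\delta\log J$,
where $J$ is the number of alternatives. One convex solve at the upper corner
of a box therefore bounds the whole box. Our analysis of the search covers
the original algorithm under its original hypotheses. With the corner bound,
no relaxation is needed, and the error rate is proved with a constant that
does not depend on the data or the parameter domain.
\end{abstract}

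\section{Introduction}

Nested logit is a standard demand model in transportation and revenue
management \citep{Train2009,Davis2014}. It has two kinds of parameters:
utility coefficients, and one dissimilarity, or scale, for each nest of
similar alternatives. The log-likelihood is concave in the coefficients but
not in all parameters together, so a local solver may return an inferior fit
without warning.

\citet{PhamMai2026a} address this with a spatial branch-and-bound (B\&B)
algorithm, NL-B\&B, that partitions the domain of the scales. Their Theorem~1
states that its lower and upper bounds enclose the optimal average
log-likelihood at every interruption. Under a \emph{relaxation-error
condition}, it also states that the gap reaches any $\varepsilon>0$ after
finitely many nodes. Under the same condition, their central complexity
result bounds the arithmetic work by
\begin{equation}\label{eq:headline}
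 O\!\left(\left(1+\frac{C}{\varepsilon}\right)^{L_f}
 \operatorname{poly}\!\left(N,J,p,\log\frac1\varepsilon\right)\right).
\end{equation}
Here $N$, $J$, $p$ and $L_f$ count observations, alternatives, coefficients
and free scales. The constant $C$ is assumed to grow polynomially with the
model dimensions.

Their proof rests on a construction in several stages. The likelihood is
written as an exponential-cone program, three families of variables are
introduced for products and reciprocals, and the products are relaxed by
McCormick envelopes. A limit argument shows that the relaxation becomes exact
as boxes shrink. The rate at which it does so is left as the hypothesis just
mentioned.

We replace this construction by one inequality. Each nest enters the
likelihood through an $\ell_{1/\lambda}$ norm, where $\lambda$ is its scale.
Comparing two such norms shows that the average log-likelihood $\cL$
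satisfies
\[
 \cL(\bbt,\blambda)\le \cL(\bbt,\bmu)+2\delta\log J
 \qquad\text{whenever }\blambda\le\bmu\le(1+\delta)\blambda,
\]
for all coefficient vectors $\bbt$ and all scales in $(0,1]$. The
contributions are as follows.
\begin{itemize}
\item \emph{A node bound without a relaxation.} The inequality takes a few
lines to prove and uses no lifting, derivatives or limits. It bounds the
likelihood on a box by a single solve at the upper corner
(Section~\ref{sec:round}).

\item \emph{The full convergence theorem.} We prove validity and termination
for arbitrary valid bounds, cuts and tightening steps, so the original
algorithm is included. One volume count gives both finiteness and the size of
the search tree (Theorem~\ref{thm:main}(a)--(b)).

\item \emph{An unconditional complexity bound.} The corner bound satisfies the
error condition automatically. This gives \eqref{eq:headline} with
$C=16\kappa\log J$, where $\kappa$ is the largest logarithmic length of a
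scale interval (Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:cost}).
\end{itemize}
Beyond elementary convexity, we use two textbook results: the comparison of
$\ell_s$ norms and, for the operation count only, the ellipsoid method.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model}
sets up the likelihood. Sections~\ref{sec:fixed} and~\ref{sec:round} treat
fixed and rounded scales. Section~\ref{sec:bnb} states the main theorem and
its consequences, and Section~\ref{sec:concl} concludes. Complete proofs are
in the appendix.

\section{Related Literature}\label{sec:lit}

\paragraph{Discrete-choice estimation.}
The sum of norms used below is the nested-logit generating function of
\citet{McFadden1978}. Concavity at fixed scales is due to
\citet{DaganzoKusnic1993}, and \citet{PhamMaiHoang2025} solve the fixed-scale
problem in polynomial time by conic programming. The joint guarantee and the
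search analyzed here are due to \citet{PhamMai2026a}. The same authors give a
related conditional guarantee for pricing \citep{PhamMai2026b}.

\paragraph{Certified grids.}
The simplest earlier route to \eqref{eq:headline} that we know is the grid
method of \citet[Section~5]{PhamMai2026a}, which is also the argument closest
to ours. It obtains a gradient bound $G_\lambda$ by compactness, deduces that
the profile likelihood is Lipschitz, and covers the scales by a uniform grid.
The constant $G_\lambda$ is not evaluated there, so a gradient estimate is
still needed to make the running time explicit. It necessarily grows with the
utilities (see Section~\ref{sec:round}). Our inequality replaces both the
Lipschitz argument and that estimate. Geometric rounding is a standard device
in multiobjective and parametric optimization \citep{PY2000,Helfrich2021},
and \citet{Ndiaye2019} study certified grids for regularization parameters.

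\paragraph{Global and convex optimization.}
Bounding a region through sampled values and a modulus of continuity goes
back to \citet{Piyavskii1972} and \citet{Shubert1972}. The invariant behind
the anytime bounds is the usual one for B\&B \citep{HorstTuy1996} and is also
used by Pham and Mai. Counting boxes by volume is equally standard. An error
equal to the scale times $\log J$ is familiar from entropy smoothing
\citep{Nesterov2005}. Our addition is the one-sided estimate for the complete
nested-logit likelihood and its use as a node bound.

\section{The Nested-Logit Model and Likelihood}\label{sec:model}

We follow the notation of \citet{PhamMai2026a}. The $J\ge2$ alternatives are
partitioned into nonempty nests $\cN_1,\dots,\cN_L$. Observation
$n\in\{1,\dots,N\}$ has a menu $S_n$ and a choice $j_n\in S_n$, which lies in
nest $l_n$. The nests that meet $S_n$ are indexed by $\cI_n$. Utilities are
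$v_{nj}=\bbt^\top\ba_{nj}$, where the attributes $\ba_{nj}$ are known and
$\bbt$ ranges over a nonempty compact convex set $\cB\subset\mathbb R^p$.

The scale vector $\blambda$ ranges over
$\cD=\prod_l[\underline\lambda_l,\overline\lambda_l]$, where
$0<\underline\lambda_l\le\overline\lambda_l\le1$. Put
$\kappa_l=\log(\overline\lambda_l/\underline\lambda_l)$ and
$\kappa=\max_l\kappa_l$. Scale $l$ is \emph{free} if $\kappa_l>0$, and $L_f$
is the number of free scales. Logarithms are natural, and vector inequalities
are coordinatewise.

\paragraph{Nested-logit likelihood.}
With $W_{nl}=\sum_{j\in\cN_l\cap S_n}e^{v_{nj}/\lambda_l}$, the observed
choice has probability
\begin{equation}\label{eq:prob}
 P_n=\frac{e^{v_{nj_n}/\lambda_{l_n}}}{W_{nl_n}}\cdot
 \frac{W_{nl_n}^{\lambda_{l_n}}}{\sum_{l\in\cI_n}W_{nl}^{\lambda_l}}.
\end{equation}
The average log-likelihood, its profile and its optimal value are
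\[
 \cL(\bbt,\blambda)=\frac1N\sum_{n=1}^N\log P_n,\qquad
 V(\blambda)=\max_{\bbt\in\cB}\cL(\bbt,\blambda),\qquad
 V^\star=\max_{\blambda\in\cD}V(\blambda).
\]

\paragraph{The likelihood in terms of norms.}
Fix $n$ and $\bbt$, and write $c=l_n$. For $l\in\cI_n$, define
\[
 \bx_l=\big(e^{v_{nj}-v_{nj_n}}\big)_{j\in\cN_l\cap S_n},\qquad
 q_l(\blambda)=\log\|\bx_l\|_{1/\lambda_l},\qquad
 y(\blambda)=\log\sum_{l\in\cI_n}e^{q_l(\blambda)}.
\]
Since $q_l=\lambda_l\log W_{nl}-v_{nj_n}$, the two factors in \eqref{eq:prob}
are $e^{-q_c/\lambda_c}$ and $e^{q_c-y}$. Both are probabilities, so the loss
$f=-\log P_n$ satisfies
\begin{equation}\label{eq:loss}
 f(\blambda)=\Big(\frac1{\lambda_c}-1\Big)q_c(\blambda)+y(\blambda),
 \qquad 0\le q_c(\blambda)\le y(\blambda).
\end{equation}
We shall use the standard comparison of norms \citep[Chapter~II]{HLP1952}: if
$\bx$ has at most $J$ entries and $0<\lambda\le\mu\le1$, then
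\begin{equation}\label{eq:norm}
 \|\bx\|_{1/\lambda}\le\|\bx\|_{1/\mu}\le J^{\mu-\lambda}\|\bx\|_{1/\lambda}.
\end{equation}
The second inequality is H\"older's, applied to $\bx$ and the all-ones vector.

\section{Estimation for Fixed Scale Parameters}\label{sec:fixed}

An \emph{$\eta$-solve} at $\blambda\in\cD$ returns a vector
$\widehat\bbt\in\cB$ with $\cL(\widehat\bbt,\blambda)\ge V(\blambda)-\eta$.
Any certified convex solver can perform it. To count operations, we charge
unit cost for arithmetic, comparisons, $\exp$ and $\log$. Let $U\ge1$ bound
all differences $|v_{nj}-v_{nj_n}|$ on $\cB$, and set
$M=(U+\log J)/\min_l\underline\lambda_l$.

\begin{proposition}[Fixed-scale estimation]\label{prop:fixed}
For each $\blambda\in\cD$, the function $-\cL(\cdot,\blambda)$ is convex and
maps $\cB$ into $[0,M]$. If $\cB$ is a box and $0<\eta\le1$, an $\eta$-solve
takes $O\big((NJp^3+p^4)\log(2pM/\eta)\big)$ operations.
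\end{proposition}

\paragraph{Proof idea and implications.}
Convexity can be read from \eqref{eq:loss}, and the ellipsoid method then
applies directly. This step is known, and we include it to keep the argument
self-contained. The proof in the appendix also covers convex bodies given by
a separation routine.

\section{Rounding the Scale Parameters}\label{sec:round}

\begin{proposition}[Upward rounding]\label{prop:round}
Let $\delta\ge0$, and let $\blambda,\bmu\in(0,1]^L$ satisfy
$\blambda\le\bmu\le(1+\delta)\blambda$. Then, for every
$\bbt\in\mathbb R^p$,
\[
 \cL(\bbt,\blambda)\le\cL(\bbt,\bmu)+2\delta\log J.
\]
\end{proposition}

\paragraph{Proof idea and implications.}
By \eqref{eq:norm}, rounding up raises $q_l$ by at most
$\delta\lambda_l\log J$. The factor $\lambda_c$ cancels the reciprocal in
\eqref{eq:loss}, and the coefficient $1/\lambda_c-1$ itself can only fall.
Each of the two terms of the loss therefore rises by at most $\delta\log J$.

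The direction of rounding is what makes the constant independent of the data.
Consider one observation and one nest of two alternatives, and let the
rejected alternative have a utility advantage $u>0$. Then
$f=\log(1+e^{u/\lambda})$ and $f'\le-u/(2\lambda^2)$. A Lipschitz constant
must cover this arbitrarily steep slope, although moving upward along it only
improves the fit.

\section{Spatial B\&B for Global Nested-Logit Estimation}\label{sec:bnb}

A node $r$ has a scale box
$\prod_l[\underline\lambda_l^r,\overline\lambda_l^r]$, a set of retained
feasible points whose scales lie in that box, and a bound $UB_r$. The root
retains all of $\cB\times\cD$, and a split passes each retained point to a
child. Let $LB$ be the value of the best feasible point found so far, the
\emph{incumbent}. With $\cA$ denoting the queue of open nodes, the reported
upper bound is
\[
 UB=\max\Big\{LB+\varepsilon,\ \max_{r\in\cA}UB_r\Big\},
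 \qquad \max\emptyset=-\infty.
\]
A bound $UB_r$ is \emph{valid} if $\cL\le UB_r$ at all points retained by
$r$. Tightening steps, cuts and screening tests may shrink or delete nodes.
They are \emph{valid} if they remove only points with
$\cL\le LB+\varepsilon$.

Algorithm~\ref{alg:bnb} is NL-B\&B with its implementation choices left open.
The original version uses McCormick bounds, selects the branching scale by a
score, and splits at either the geometric or the arithmetic mean. All of
these choices are allowed, as are heuristics that improve the incumbent.

\begin{algorithm}[ht]
\caption{NL-B\&B with a general bounding rule}\label{alg:bnb}
Given $\varepsilon,\delta,\eta>0$, find a feasible incumbent and put the root
in $\cA$ with a valid bound, such as $0$. Repeat the following while
$UB-LB>\varepsilon$ and time remains.
\begin{enumerate}
\item Select $r\in\cA$ with the largest bound, and optionally tighten it. The
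node stays in $\cA$ until it is deleted or split.
\item If $UB_r>LB+\varepsilon$, compute a new bound $UB_r$ and a feasible
point, the \emph{probe}, of value $\widehat L_r$. Update the incumbent, so
that $LB\ge\widehat L_r$.
\item If $UB_r\le LB+\varepsilon$, delete $r$. Otherwise choose an
\emph{eligible} scale interval $[s,t]$, meaning one with $t-s>\delta$ or
$t/s>1+\delta$. Split it at a point $m\in[\sqrt{st},(s+t)/2]$, and replace $r$
by its two children. The children inherit $UB_r$ or receive new bounds, and
may be screened.
\end{enumerate}
Return the incumbent, $LB$ and $UB$. Claim the tolerance only if
$UB-LB\le\varepsilon$.
\end{algorithm}

Define the relative width of a node by
$w_r=\max_l\overline\lambda_l^r/\underline\lambda_l^r-1$. Scales are at most
one, so $t-s\le t/s-1$. Hence an interval is eligible exactly when
$t/s>1+\delta$, and a node has no eligible interval exactly when
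$w_r\le\delta$. The relaxation-error condition of \citet{PhamMai2026a}, with
constant $H$, can thus be written as
\begin{equation}\label{eq:R}
 UB_r\le\widehat L_r+H\delta+\eta
 \quad\text{for every probed node with }w_r\le\delta. \tag{R}
\end{equation}
The \emph{corner rule} is the following way to carry out Step~2. Obtain the
probe from an $\eta$-solve at the upper corner $\overline\blambda^{\,r}$, and
set
\begin{equation}\label{eq:corner}
 UB_r=\widehat L_r+2w_r\log J+\eta.
\end{equation}

\begin{theorem}[Validity and convergence]\label{thm:main}
Run Algorithm~\ref{alg:bnb} with valid bounds, tightening steps, cuts and
screening tests.
\begin{enumerate}
\item[(a)] Whenever the run is interrupted, $LB\le V^\star\le UB$.
\item[(b)] Suppose that \eqref{eq:R} holds, that
$H\delta+\eta\le\varepsilon$, and that there is no time limit. Then the
algorithm creates fewer than
\[
 2\left(1+\frac{2(1+\delta)\kappa}{\delta}\right)^{L_f}
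\]
nodes and stops with $UB-LB\le\varepsilon$. Its incumbent has value at least
$V^\star-\varepsilon$.
\item[(c)] The corner rule gives valid bounds and satisfies \eqref{eq:R} with
$H=2\log J$. The same holds if \eqref{eq:corner} is replaced by its minimum
with any other valid bound.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea and implications.}
For (a), a point better than $LB+\varepsilon$ can never have left the queue.
For (b), each piece of a split interval has logarithmic length at least
$\delta/(2+2\delta)$, so only a bounded number of leaves fit in the root box.
Part (c) is Proposition~\ref{prop:round} applied at the upper corner.

Parts (a) and (b) contain Theorem~1 of \citet{PhamMai2026a} under its own
hypotheses, and part (c) meets those hypotheses without a relaxation. A
McCormick bound may still be used alongside \eqref{eq:corner}. For that bound
used alone, \eqref{eq:R} remains an assumption, as in the original theorem.

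\subsection{Complexity and Practical Implications}

\begin{corollary}[Unconditional complexity]\label{cor:cost}
Let $\cB$ be a box and $0<\varepsilon\le1$. With the corner rule,
$\delta=\varepsilon/(4\log J)$ and $\eta=\varepsilon/2$,
Algorithm~\ref{alg:bnb} can be run so that it certifies an
$\varepsilon$-globally optimal estimate in
\[
 O\!\left(\left(1+\frac{16\kappa\log J}{\varepsilon}\right)^{L_f}
 (NJp^3+p^4)\log\frac{2pM}{\varepsilon}\right)
\]
operations. The implied constant is absolute.
\end{corollary}

\paragraph{Proof idea and implications.}
Each node costs at most one fixed-scale solve. This gives
\eqref{eq:headline}, and hence the additive polynomial-time approximation
scheme for fixed $L_f$. The sizes of the attributes and coefficients enter
only through $\log M$.

The node count does not depend on the solver. If a node costs
$C_{\mathrm{node}}$ operations and $\delta\le1$, Theorem~\ref{thm:main}(b)
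gives a total of $O((1+4\kappa/\delta)^{L_f}C_{\mathrm{node}})$. This is the
total-cost formula in Proposition~4 of \citet{PhamMai2026a}, with the
per-coordinate constant of their count made explicit. Their conic solver can
therefore take the place of the ellipsoid method.

\subsection{Grid and Relative Certificates}

The next result is not needed for the main theorem. It removes the search
tree altogether and also controls the relative gap, which is the measure used
in the experiments of Pham and Mai. For $\delta>0$ and each free scale, put
$K_l=\lceil\kappa_l/\log(1+\delta)\rceil$ and take the values
$\underline\lambda_le^{i\kappa_l/K_l}$, $i=0,\dots,K_l$. Their product, with
the other scales at their fixed values, is the \emph{geometric grid}.

\begin{proposition}[Geometric-grid certificate]\label{prop:grid}
Perform an $\eta$-solve at every point of the geometric grid, and let $LB$ be
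the best value found. Then
\[
 LB\le V^\star\le
 \min\left\{LB+\eta+2\delta\log J,\ \frac{LB+\eta}{1+\delta}\right\}.
\]
\end{proposition}

\paragraph{Proof idea and implications.}
The first upper bound comes from rounding up. The second comes from rounding
down, because $\lambda_cf$ is nondecreasing in the scales. With exact solves
and $LB<0$, the second bound gives the relative gap $(UB-LB)/|UB|=\delta$.
For example, if there is one free scale and it lies in $[0.01,1]$, then $464$
exact solves certify a $1\%$ gap on any dataset.

\section{Conclusion}\label{sec:concl}

The global guarantees for nested-logit estimation follow from concavity at
fixed scales, one comparison of norms, and a count of boxes. The same argument
supplies a node bound for which the error condition is a theorem. Our results
concern worst-case guarantees. We have not compared the corner and McCormick
bounds numerically, and the running time remains exponential in the number of
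free scales.

\clearpage
\appendix

\section*{Appendix Outline}
The first part proves the rounding inequality and the main theorem, using
only \eqref{eq:loss} and \eqref{eq:norm}. The second part proves the operation
counts and the grid certificate.

\section*{Appendix: Proof of the Main Theorem}

\paragraph{Proof of Proposition~\ref{prop:round}.}
Fix an observation and put $\tau=\delta\log J$. Since
$\mu_l-\lambda_l\le\delta\lambda_l$, inequality \eqref{eq:norm} gives
$q_l(\bmu)\le q_l(\blambda)+\lambda_l\tau$ for every $l\in\cI_n$. As
$\lambda_l\le1$, it follows that $y(\bmu)\le y(\blambda)+\tau$. Now use
\eqref{eq:loss}, together with $q_c(\bmu)\ge0$ and
$0\le1/\mu_c-1\le1/\lambda_c-1$:
\[
 f(\bmu)\le\Big(\frac1{\lambda_c}-1\Big)\big(q_c(\blambda)+\lambda_c\tau\big)
 +y(\blambda)+\tau
 =f(\blambda)+(2-\lambda_c)\tau\le f(\blambda)+2\tau.
\]
Averaging over the observations proves the claim. \qed

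\paragraph{Proof of Theorem~\ref{thm:main}.}
(a) The incumbent is feasible, so $LB\le V^\star$. If
$V^\star\le LB+\varepsilon$, then $V^\star\le UB$ by definition. Otherwise
$V^\star>LB+\varepsilon$ has held throughout the run, because $LB$ never
decreases. No deletion or valid reduction can then have removed a maximizer.
Some open node $r$ retains it, and $V^\star\le UB_r\le UB$.

\medskip\noindent
(b) A node that reaches Step~3 with no eligible interval has $w_r\le\delta$.
It satisfies $UB_r\le LB+\varepsilon$, either because Step~2 was skipped or by
\eqref{eq:R}, and so it is deleted. Thus Step~3 can always be carried out.

Put $\sigma=\delta/(2+2\delta)$. When $[s,t]$ is split at $m$, we have
$t/s>1+\delta$ and $\sqrt{st}\le m\le(s+t)/2$. Therefore
\begin{equation}\label{eq:split}
 \log\frac ms\ \ge\ \log\frac tm\ \ge\ 1-\frac mt\ \ge\
 \frac12\Big(1-\frac st\Big)\ >\ \sigma.
\end{equation}
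Assign to a box $\prod_l[s_l,t_l]$ the volume
$\prod_l\max\{1,\sigma^{-1}\log(t_l/s_l)\}$, which is at least one. By
\eqref{eq:split}, the volumes of the two children add up to that of the box
being split. Tightening cannot increase volume. So at any time the leaves of
the tree, open or deleted and each measured when created, have total volume
at most that of the root. This is at most $(1+\kappa/\sigma)^{L_f}$, which
therefore bounds the number of leaves. The tree is binary, so it has fewer
than twice as many nodes.

Each pass of the loop closes a node, so the loop ends. It can end only with
$UB-LB\le\varepsilon$, which holds in particular if the queue is empty. Part
(a) then gives $LB\ge V^\star-\varepsilon$.

\medskip\noindent
(c) A point $(\bbt,\blambda)$ retained by $r$ satisfies
$\blambda\le\overline\blambda^{\,r}\le(1+w_r)\blambda$. By
Proposition~\ref{prop:round} and the definition of an $\eta$-solve,
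\[
 \cL(\bbt,\blambda)\le V(\overline\blambda^{\,r})+2w_r\log J
 \le\widehat L_r+\eta+2w_r\log J.
\]
Hence \eqref{eq:corner} is valid, and for $w_r\le\delta$ it gives
\eqref{eq:R} with $H=2\log J$. Taking the minimum with another valid bound
preserves both properties. \qed

\section*{Appendix: Operation Counts and Extensions}

\paragraph{Proof of Proposition~\ref{prop:fixed}.}
The log-sum-exp function is convex and nondecreasing in each argument. Each
$q_l$ is a positive multiple of a log-sum-exp of linear functions of $\bbt$,
so $q_l$ and $y$ are convex in $\bbt$. Since $\lambda_c\le1$,
\eqref{eq:loss} shows that $f$ is convex and that
$0\le f\le y/\lambda_c$. By \eqref{eq:norm},
$y\le\log\sum_l\|\bx_l\|_1\le U+\log J$, so $f\le M$. Averaging gives the
first claim.

We use the ellipsoid method in the following form
\citep[Section~2.2]{Bubeck2015}. Let $X\subset\mathbb R^p$ be a compact convex
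set that contains a ball of radius $\rho$ and lies in a known ball of radius
$R$. Let $g:X\to[-M,M]$ be continuous and convex. After
$k>2p^2\log(R/\rho)$ steps, the method has found a point of $X$ whose value is
within $(2MR/\rho)e^{-k/(2p^2)}$ of the minimum. Each step uses one separation
query for $X$, at most one evaluation of $g$ and a subgradient, and $O(p^2)$
further operations.

For $g=-\cL(\cdot,\blambda)$, the value and gradient cost $O(NJp)$ operations
by \eqref{eq:loss} and the chain rule. If separation costs $T$ operations, an
$\eta$-solve therefore costs
\[
 O\!\left(p^2\,(NJp+p^2+T)\log\frac{2MR}{\rho\eta}\right).
\]
For a box, eliminate the fixed coordinates and rescale the others to a cube.
Then $R/\rho\le\sqrt p$ and $T=O(p)$. \qed

\paragraph{Proof of Corollary~\ref{cor:cost}.}
Start from any feasible point, omit the optional steps, and let children
inherit their bounds. We have $2\delta\log J+\eta=\varepsilon$ and
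$\delta\le1$. By Theorem~\ref{thm:main}(b)--(c), there are fewer than
$2(1+C/\varepsilon)^{L_f}$ nodes, where $C=16\kappa\log J$. Each needs at most
one $\eta$-solve, whose cost is given by Proposition~\ref{prop:fixed}. If the
queue is kept as a heap, the remaining work per node is
$O(L+L_f\log(1+C/\varepsilon))$. This is absorbed in the stated bound, because
$L\le J$ and $C\le16M^2$. \qed

\paragraph{Proof of Proposition~\ref{prop:grid}.}
Fix an observation and $\bbt$, and let $\blambda\le\bmu$ lie in $\cD$. By
\eqref{eq:norm}, both $q_c$ and $y$ are nondecreasing in the scales. Using
this and then $q_c\le y$, we obtain from \eqref{eq:loss}
\begin{align*}
 \lambda_cf(\blambda)
 &=(1-\lambda_c)q_c(\blambda)+\lambda_cy(\blambda)\\
 &\le(1-\lambda_c)q_c(\bmu)+\lambda_cy(\bmu)
 \le(1-\mu_c)q_c(\bmu)+\mu_cy(\bmu)=\mu_cf(\bmu).
\end{align*}
If also $\bmu\le(1+\delta)\blambda$, then $f(\blambda)\le(1+\delta)f(\bmu)$,
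since $f\ge0$. Averaging gives
\begin{equation}\label{eq:down}
 \cL(\bbt,\bmu)\le\frac{\cL(\bbt,\blambda)}{1+\delta}.
\end{equation}
Consecutive grid values have ratio at most $1+\delta$, and $V\le LB+\eta$ at
every grid point. Take a global maximizer. Rounding its scales up to the grid
and applying Proposition~\ref{prop:round} gives the first upper bound.
Rounding them down and applying \eqref{eq:down} gives the second. Finally,
$LB\le V^\star$ by feasibility. \qed

\end{document}
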